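# Coarse Correlated Equilibria of Cooperative Games with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized multi-agent reinforcement learning (MARL), agents may see rewards only when they synchronize, and each synchronization is expensive. Xiong and Singh (2026) showed that $\widetilde O(\varepsilon^{-3/4})$ communication rounds suffice to reach an $\varepsilon$-equilibrium of a potential game under a gap assumption. We determine the optimal number of rounds for coarse correlated equilibria (CCE), with no such assumption. With $n$ agents and polynomially many samples, it is
$$\widetilde\Theta\big(\min\{n,\ \varepsilon^{-1/2}\}\big).$$
For a fixed team, the cost is therefore polylogarithmic in both $1/\varepsilon$ and the number of actions. Our algorithm chooses its base policy as the center of a convex set of dual certificates. It then explores with short walks that alternate best responses and resampling. We also prove that polylogarithmic communication is impossible for correlated and Nash equilibria: with polynomially many samples, they require $\varepsilon^{-\Omega(1)}$ rounds even for a constant number of agents sharing one reward. Finally, we extend the upper bound to Markov Cooperative Games.

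## 1 Introduction

Many cooperative MARL algorithms update after every episode, which requires constant access to the team reward. Xiong and Singh (2026) study a more restrictive model. Rewards accumulate in a buffer that can be read only in a communication round. Their algorithm predicts future policies, samples them in advance, and corrects the prediction by importance sampling.

This raises the question of how many rounds cooperative agents really need. One round is enough if they can sample every joint action, but that takes exponentially many samples. To our knowledge, every earlier method that avoids this cost uses a number of rounds that is polynomial either in $1/\varepsilon$ or in the number of actions $A$ (Table 1).

The obstacle for importance sampling is that a policy close to the base policy may put a little mass on actions that the base policy almost never draws. At high accuracy, that mass cannot be ignored. We show that in a potential game such actions can delay learning by only logarithmically many rounds. If they matter, they must offer large gains. Following those gains leads to places where still larger gains are needed, and gains cannot keep doubling.

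**Table 1.** Results for potential games. Logarithmic factors are omitted, as are factors of $n$ in the sample column.

| | Samples | Communication rounds | Equilibrium |
|---|---|---|---|
| Sampling every joint action | $A^n/\varepsilon^2$ | $1$ | Nash |
| Song et al. (2021), one batch per step | $A/\varepsilon^3$ | $1/\varepsilon$ | Nash |
| Xiong and Singh (2026), with a gap | $A/\varepsilon^{11/4}$ | $\mathrm{poly}(n)/\varepsilon^{3/4}$ | Nash |
| Papadimitriou and Roughgarden (2008) | exact expectations | $\mathrm{poly}(n,A)$ | correlated |
| Soleymani and Piliouras (2026) | exact expectations | $\sqrt n/\varepsilon$ | CCE |
| **Theorem 4.1** | $\min\{A^2/\varepsilon^3,A/\varepsilon^5\}$ | $\min\{n,\varepsilon^{-1/2}\}$ | CCE |
| **Theorem 4.2** (lower bound) | any polynomial | $\min\{n,\varepsilon^{-1/2}\}$ | CCE |
| **Theorem 4.4** (lower bound, fixed $n$) | $o(\varepsilon^2A^n)$ | $\varepsilon^{-1/(n+1)}$ | correlated, Nash |

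Our contributions are as follows.

- For potential games, we learn an $\varepsilon$-CCE in $\widetilde O(\min\{n,\varepsilon^{-1/2}\})$ rounds, with a number of samples nearly linear in $A$. The potential of the output can be made almost as large as that of any given initial joint action. The round bound is tight up to logarithmic factors.
- We show that correlated and Nash equilibria cannot be learned with polylogarithmic communication and polynomially many samples. Passing to CCE, a weaker notion than the one Xiong and Singh target, is thus what makes the exponential saving possible.
- For Markov Cooperative Games with $S$ states and horizon $H$, we learn a Markov $\varepsilon$-CCE in $\widetilde O(SH^2\min\{n,H/\sqrt\varepsilon\})$ rounds.

## 2 Related Work

**Markov Games.** Song et al. (2021), Daskalakis et al. (2022) and Wang et al. (2023) learn CCE without exponential dependence on $n$. Our Markov extension follows the known-state scheme of Daskalakis et al. Qiao and Wang (2024) obtain low batch complexity in two-player zero-sum games, with samples that scale with the joint action space.

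**Computing Correlated Equilibria.** Dual certificates and their associated Markov chains go back to Hart and Schmeidler (1989) and Nau and McCardle (1990). Papadimitriou and Roughgarden (2008) run the ellipsoid method on these certificates. Our outer loop is a variant of analytic-center cutting planes (Atkinson and Vaidya, 1995). Its objective is inspired by the regularizer of Soleymani et al. (2025).

No-regret dynamics converge to CCE at rate $1/T$ (Liu et al., 2026; Soleymani and Piliouras, 2026). In high-dimensional zero-sum games, the deterministic complexity is $\widetilde\Theta(\varepsilon^{-2/3})$ matrix-vector queries (Kornowski and Shamir, 2025; Karmarkar et al., 2026). The main new ingredient here is the exploration lemma (Lemma A.4), which uses the potential.

**Lower Bounds on Rounds.** Revealing a hidden chain one piece per round is a standard technique (Nemirovski, 1994). It has been used for local search (Brânzei and Li, 2022) and stationary points (Zhou et al., 2025). Babichenko and Rubinstein (2020) prove query and communication lower bounds for Nash equilibria of potential games. Theorem 4.2 applies the technique to the classical LeadingOnes function. Theorem 4.4 uses a game built from hitting probabilities.

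## 3 Preliminaries

A Markov Cooperative Game (MCG) has $n\ge2$ agents, each with action set $[A]$, where $A\ge2$. It has $S$ states, horizon $H$, an initial state $s_1$, unknown transitions $\mathbb P_h$ and a common reward in $[0,1]$. A Markov policy $\pi$ assigns a distribution over $[A]^n$ to each step and state. We write $V_{i,h}^\pi$ for the value of agent $i$. We write $V_{i,h}^{\dagger\times\pi_{-i}}$ for its optimal value when the others follow their marginal $\pi_{-i}$.

**Definition 3.1 (Equilibria).** Let $\mathrm{Gap}(\pi)=\max_i\big(V_{i,1}^{\dagger\times\pi_{-i}}(s_1)-V_{i,1}^\pi(s_1)\big)$. A policy with $\mathrm{Gap}(\pi)\le\varepsilon$ is an $\varepsilon$-CCE. If it is also a product policy, it is an $\varepsilon$-Nash equilibrium (NE). In a one-step game with mean rewards $r_i$, a distribution $\pi$ is an $\varepsilon$-correlated equilibrium (CE) if
$$\mathbb E_{a\sim\pi}[r_i(\psi(a_i),a_{-i})-r_i(a)]\le\varepsilon\qquad\text{for all } i\text{ and all }\psi:[A]\to[A].$$

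In one-step games, every $\varepsilon$-NE is an $\varepsilon$-CE, and every $\varepsilon$-CE is an $\varepsilon$-CCE.

We use the communication model of Xiong and Singh (2026). Between rounds, an agent sees neither rewards nor the actions of others. During a round, the agents read the buffer and agree on the next batch of episodes, including any shared random bits. The *communication cost* is the number of rounds. The notation $\widetilde O$ hides polylogarithmic factors in $n,A,S,H,1/\varepsilon$ and $1/\delta$, where $\delta$ is the failure probability.

## 4 A Base Case: Potential Games

A Potential Game (PG) is a one-step game with a function $\phi$ such that
$$r_i(b,a_{-i})-r_i(a)=\phi(b,a_{-i})-\phi(a)\qquad\text{for all } i,b,a.$$
Playing $a$ produces an independent sample in $[0,1]^n$ with mean $(r_i(a))_i$. We normalize $\phi$ to lie in $[0,1]$. The game is *cooperative* if $r_i=\phi$ for all $i$.

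### 4.1 Base Policies from Dual Certificates

Differences of $\phi$ can be estimated within one batch. We therefore describe the algorithm for a function $f:[A]^n\to[0,1]$ that can be queried exactly. Appendix A.1 gives the reduction.

The inputs are an accuracy $\varepsilon\le1/16$, an initial joint action $a^{\rm init}$, and a tolerance $\zeta\in[\varepsilon,1]$ for the loss of potential. For a sufficiently large absolute constant $C_0$, set
$$\Lambda=\Big\lceil C_0\log\frac{nA}{\varepsilon\delta}\Big\rceil,\qquad K=\min\{n,\varepsilon^{-1/2}\},\qquad \sigma=\frac1{8K},\qquad Z=\frac{2\sigma}{\varepsilon},$$
$$d=\min\{nA,\varepsilon^{-2}\},\qquad M=\Big\lceil\frac{\Lambda^3d}{\zeta\varepsilon}\Big\rceil .$$
Note that $1\le Z\le1/\varepsilon$.

**Certificates.** For $z\in\mathbb R_{\ge0}^{n\times A}$ and $\alpha\in[0,1/(4\zeta)]$, define
$$h_{z,\alpha}(a)=\sum_{i,b}z_{ib}\big(f(b,a_{-i})-f(a)\big)+\alpha\big(f(a^{\rm init})-f(a)\big).$$
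For a set $E$ of explored joint actions, let
$$Y(E)=\big\{z\ge0:\ \|z\|_1\le Z,\ \text{and for some such }\alpha,\ h_{z,\alpha}(a)\ge2\sigma\ \text{ for all }a\in E\big\}.$$
This polytope shrinks as $E$ grows. Once it is empty, $E$ supports the desired equilibrium. Until then, the algorithm picks a center $\bar z\in Y(E)$ that maximizes the concave function
$$\Psi(z)=\sum_{i=1}^n\log\Big(1+\sum_{b}z_{ib}^{\,q}\Big),\qquad q=1-1/\Lambda .$$
The center gives agent $i$ a *rate* $\bar w_i=\sum_b\bar z_{ib}$ and a *base policy* $\bar z_i/\bar w_i$.

**Algorithm 1** PG$(f,a^{\rm init},\varepsilon,\zeta)$

1. Query $a^{\rm init}$. Set $E=\emptyset$ and $a^*=a^{\rm init}$.
2. While $Y(E)\ne\emptyset$:
   - Compute $\bar z\in\arg\max_{z\in Y(E)}\Psi(z)$.
   - Run $M$ independent copies of Walk$(\bar z,a^*)$ in parallel, and add all visited joint actions to $E$.
   - Let $a^*$ maximize $f$ among all joint actions queried so far.
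3. Solve a linear program for a distribution $\pi$ on $E$ with $\mathbb E_\pi[f(b,a_{-i})-f(a)]\le\varepsilon$ for all $i,b$, and $\mathbb E_\pi f\ge f(a^{\rm init})-\zeta$. Return $\pi$.

**Exploration.** The walk uses two operations.

- *Resampling for time $\tau$.* Independently, each agent $i$ keeps its action with probability $e^{-\bar w_i\tau}$. Otherwise it redraws the action from its base policy.
- *Best response at scale $\kappa$.* The joint action $B_\kappa(a)$ maximizes $f$ among $a$ and its unilateral deviations by agents with $\bar w_i\ge\kappa$. Ties are broken by a fixed rule.

Let $\mathcal W=\{1,2,4,\dots\}\cap[1,Z]$ be the set of scales.

**Algorithm 2** Walk$(\bar z,a^*)$

1. Obtain $a^0$ by resampling $a^*$ for a time uniform on $[0,4]$.
2. For $t=0,\dots,\Lambda$:
   - *Visit* $a^t$: query it and all of its unilateral deviations, using one communication round.
   - If $t<\Lambda$, draw $\kappa$ uniformly from $\mathcal W$. Obtain $a^{t+1}$ by resampling $B_\kappa(a^t)$ for a time uniform on $[0,\Lambda/\kappa]$.

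To see the idea, ignore $\alpha$. A certificate $z$ asserts that $f$ drifts upward when agents resample at the rates $z$. Resampling erases the gain of a best response, so after a best response $f$ must at some point drift downward. A certificate near $\bar z$ can offset this drift only through its small mass on rarely drawn actions. Those actions must then offer a much larger gain, which the next best response collects.

This cannot continue for $\Lambda$ steps. Hence one iteration either raises $f(a^*)$ by $\sigma$ or removes a whole neighborhood of $\bar z$ from $Y(E)$.

### 4.2 Theoretical Results

**Theorem 4.1.** *Let $\varepsilon\in(0,1/4]$, $\zeta\in[\varepsilon,1]$, $\delta\in(0,1/2]$ and $a^{\rm init}\in[A]^n$. In every PG, Algorithm 1, run on estimated potentials with parameters $\varepsilon/4$ and $\zeta/4$, returns with probability at least $1-\delta$ a distribution $\pi$ such that*
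$$\mathrm{Gap}(\pi)\le\varepsilon,\qquad \mathbb E_\pi\phi\ge\phi(a^{\rm init})-\zeta .$$
*Its communication cost and sample complexity are, respectively,*
$$O\Big(\min\{n,\varepsilon^{-1/2}\}\log^8\frac{nA}{\varepsilon\delta}\Big)\qquad\text{and}\qquad\widetilde O\Big(\frac{n^4A\min\{nA,\varepsilon^{-2}\}}{\zeta\,\varepsilon^3}\Big).$$

Table 1 shows the case $\zeta=1$. Rewards in $[0,1]$ force the range of the potential to be at most $n$. By rescaling, the $\widetilde O(n)$ bound therefore holds without any normalization of $\phi$.

The two lower bounds below hold for randomized algorithms with noiseless rewards and unlimited computation.

**Theorem 4.2.** *Suppose an algorithm uses at most $N$ samples and $R$ rounds, and returns an $\varepsilon$-CCE of every cooperative game with probability at least $1/2$. Then*
$$R>\frac{\min\{n,\lfloor(2\varepsilon)^{-1/2}\rfloor\}-3}{\lceil\log_2(8N)\rceil}.$$

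Together, the two theorems give the optimal cost.

**Corollary 4.3.** *For every sufficiently large polynomial sample budget in $n$, $A$ and $1/\varepsilon$, the optimal communication cost of learning an $\varepsilon$-CCE is $\widetilde\Theta(\min\{n,\varepsilon^{-1/2}\})$, both in PGs and in cooperative games.*

The next theorem shows that CCE cannot be replaced by CE or NE in Theorem 4.1.

**Theorem 4.4.** *For every $n\ge2$ there is $c_n>0$ such that the following holds for $\varepsilon\le c_n$ and $A\ge\varepsilon^{-2}$. Suppose an algorithm uses at most $c_n\varepsilon^2A^n$ samples and returns an $\varepsilon$-CE of every cooperative game with probability at least $1/2$. Then it needs at least $c_n\varepsilon^{-1/(n+1)}$ rounds.*

In particular, take any constant integer $k$, with $n=2k+2$ and $A=\lceil\varepsilon^{-2}\rceil$. An algorithm for CE or NE that uses $(nA/\varepsilon)^k$ samples then needs $\Omega_k(\varepsilon^{-1/(2k+3)})$ rounds.

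## 5 General MCG

We apply Theorem 4.1 state by state. All agents share one optimistic value function, so every stage game is cooperative. Set $\varepsilon'=\varepsilon/(6H^2)$ and $p_0=\varepsilon/(6SH^2)$. A pair $(h,s)$ is *known* once the agents have stored a policy for reaching it.

**Algorithm 3** MCG$(\varepsilon)$

Initially no pair is known. Repeat the following steps.

1. Set $\overline V_{H+1}=0$. For $h=H,\dots,1$, process all states $s$ in parallel.
   - If $(h,s)$ is unknown, choose $\pi_h(s)$ arbitrarily and set $\overline V_h(s)=H-h+1$.
   - Otherwise let $Q(a)=r(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}\overline V_{h+1}(s')$. Compute an $\varepsilon'$-CCE $\pi_h(s)$ of $Q/H$ by Theorem 4.1 with $\zeta=1$. Obtain an estimate $\widehat Q$ of $\mathbb E_{\pi_h(s)}Q$ with error at most $H\varepsilon'$. Set $\overline V_h(s)=\min\{H-h+1,\ \widehat Q+2H\varepsilon'\}$.
2. Run $\pi$ in one batch and estimate all of its visitation probabilities to within $p_0$.
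3. If an unknown pair has estimate at least $2p_0$, mark it known and store $\pi$ for it. Otherwise return $\pi$.

**Theorem 5.1.** *For $\varepsilon\in(0,1]$, Algorithm 3 returns a Markov $\varepsilon$-CCE with probability at least $1-\delta$. It uses $\widetilde O(SH^2\min\{n,H/\sqrt\varepsilon\})$ communication rounds and $\widetilde O(A\cdot\mathrm{poly}(n,S,H,1/\varepsilon))$ episodes.*

## 6 Conclusion

With polynomially many samples, cooperative agents need $\widetilde\Theta(\min\{n,\varepsilon^{-1/2}\})$ communication rounds to learn a CCE. For CE and NE, a polynomial dependence on $1/\varepsilon$ remains even in small teams. Our sample bounds have a larger exponent in $1/\varepsilon$ than those of Xiong and Singh, and we have not optimized logarithmic factors. We leave open whether the optimal number of rounds is compatible with $\widetilde O(\mathrm{poly}(n)A/\varepsilon^2)$ samples, and what the optimal dependence on $S$ and $H$ is.

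# Appendix

## A Analysis of PG Algorithms

### A.1 Proof of Theorem 4.1

We first analyze Algorithm 1 for an arbitrary function $f:[A]^n\to[0,1]$ with exact queries. Noise is handled at the end. The letter $c$ denotes positive absolute constants that do not depend on $C_0$.

Fix an iteration with center $\bar z$, and write $v=f(a^*)\ge f(a^{\rm init})$. We measure distance from the center by
$$D(z)=\sum_iD_i,\qquad D_i=\frac1{1+\bar w_i}\sum_b\frac{(z_{ib}-\bar z_{ib})^2}{\max\{z_{ib},\bar z_{ib}\}},$$
with $0/0=0$. Call $z\ge0$ *near* if $\|z\|_1\le Z$ and $D(z)\le\Lambda^{-5}$.

For Lemmas A.1–A.4, fix a near $z$ and some $\alpha\in[0,1/(4\zeta)]$. The part of $z$ that importance sampling can cover is
$$z^\circ=\min\{z,(1+1/\Lambda)\bar z\}\quad\text{(coordinatewise)},\qquad w_i^\circ=\sum_bz^\circ_{ib}.$$
Let $\rho_{ib}=z^\circ_{ib}/\bar z_{ib}$, with $\rho_{ib}=1$ when $\bar z_{ib}=0$.

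**Lemma A.1.** *For every $i$,*
$$\sum_b(z_{ib}-z^\circ_{ib})\le2\Lambda(1+\bar w_i)D_i,\qquad \sum_b\bar z_{ib}(\rho_{ib}-1)^2\le2(1+\bar w_i)D_i,\qquad |w^\circ_i-\bar w_i|\le\frac{1+\bar w_i}{4\Lambda^2}.$$

*Proof.* Consider one coordinate and drop its indices. If $z\le(1+1/\Lambda)\bar z$, then $z^\circ=z$ and $\max\{z,\bar z\}\le2\bar z$. Otherwise $z-\bar z\ge z/(\Lambda+1)$ and $z-\bar z\ge\bar z/\Lambda$, so
$$\frac{(z-\bar z)^2}{z}\ge\frac{z-\bar z}{2\Lambda}\ge\frac{\bar z}{2\Lambda^2}.$$
Thus the first two bounds hold term by term. By Cauchy–Schwarz and the second bound, $|w_i^\circ-\bar w_i|\le(1+\bar w_i)\sqrt{2D_i}$. This gives the third bound. ∎

Let $\overline{\mathbb P}$ be the law of Algorithm 2. Let $\mathbb P^\circ$ be its law when resampling uses $z^\circ$ in place of $\bar z$. The maps $B_\kappa$ are the same under both laws.

**Lemma A.2.** *Every event with $\mathbb P^\circ$-probability at least $\zeta\varepsilon/32$ has $\overline{\mathbb P}$-probability at least $p:=\zeta\varepsilon/64$.*

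*Proof.* Generate each resampling of agent $i$ from independent exponential clocks with rates $\bar z_{ib}$, $b\in[A]$. Record the time and label of the first ring before $\tau$, or record that there was none. The walk is a function of these records and of the chosen scales and times. The scales and times have the same law under both measures, and given them the records are independent.

The likelihood ratio $d\mathbb P^\circ/d\overline{\mathbb P}$ of one record is $\rho_{ib}e^{-(w_i^\circ-\bar w_i)t}$ for a ring $(t,b)$. It is $e^{-(w_i^\circ-\bar w_i)\tau}$ if there is no ring. Put
$$u=\bar w_i+\Lambda(w_i^\circ-\bar w_i),\qquad J=\sum_b\bar z_{ib}\big(\rho_{ib}^\Lambda-1-\Lambda(\rho_{ib}-1)\big)\ge0 .$$
The $\Lambda$-th moment of the ratio under $\overline{\mathbb P}$ is
$$\int_0^\tau(u+J)e^{-ut}\,dt+e^{-u\tau}=1+J\int_0^\tau e^{-ut}\,dt .$$

For $x=\Lambda(\rho_{ib}-1)\le1$ we have $\rho_{ib}^\Lambda\le e^x\le1+x+x^2$. Hence $J\le2\Lambda^2(1+\bar w_i)D_i$ by Lemma A.1.

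The same lemma gives $u\ge(1+\bar w_i)/4$ if $\bar w_i\ge1$, and $u\ge-1/\Lambda$ otherwise. Since $\tau\le\Lambda$, the last integral is at most $6\Lambda/(1+\bar w_i)$ in both cases. The moment is therefore at most $1+12\Lambda^3D_i$.

Multiplying over all agents and all $\Lambda+1$ resamplings gives at most $\exp(12\Lambda^3(\Lambda+1)D(z))\le2$. By Hölder's inequality, every event $\mathcal E$ satisfies $\mathbb P^\circ(\mathcal E)\le2^{1/\Lambda}\overline{\mathbb P}(\mathcal E)^{1-1/\Lambda}$. For the events in the statement, the choice of $\Lambda$ then gives
$$\overline{\mathbb P}(\mathcal E)\ge\mathbb P^\circ(\mathcal E)\big(\mathbb P^\circ(\mathcal E)/2\big)^{1/(\Lambda-1)}\ge\mathbb P^\circ(\mathcal E)/2 .\qquad∎$$

**The Doubling Argument.** Let $F=\min\{f,v+\sigma\}$. Resampling with $z^\circ$ is a Markov semigroup $(P_\tau)_{\tau\ge0}$ with generator
$$LF(a)=\sum_{i,b}z^\circ_{ib}\big(F(b,a_{-i})-F(a)\big).$$
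For a nonnegative measure $\nu$ on $[A]^n$ of total mass $|\nu|\le1$, write $\nu(g)=\sum_a\nu(a)g(a)$. Define
$$G_\nu(\tau)=(\nu P_\tau)(F)-\frac{\sigma\tau}{2}|\nu|,\qquad s(\nu)=-G_\nu'(0)=\frac\sigma2|\nu|-\nu(LF).$$
Since $|LF|\le Z$, we always have $s(\nu)\le2Z$. Call $\nu$ *admissible* if
$$\nu(F)\ge(v-\zeta\sigma)|\nu|\qquad\text{and}\qquad G_\nu(\tau)\le G_\nu(0)\ \text{ for all }\tau\ge0 .$$
Both conditions are preserved by scaling and by mixtures, and $s$ is linear in $\nu$. The next lemma is a form of Riesz's rising sun argument.

**Lemma A.3.** *Let $\eta$ be a nonnegative measure of mass at most one, let $\tau_1>0$, and let $\ell\ge(v-\zeta\sigma)|\eta|$. Suppose $G_\eta(\tau)\le\ell$ for all $\tau\ge\tau_1$. Then there is an admissible $\nu$ with*
$$\nu\le\frac1{\tau_1}\int_0^{\tau_1}\eta P_\tau\,d\tau\qquad\text{and}\qquad s(\nu)\ge\frac{G_\eta(0)-\ell}{\tau_1}.$$

*Proof.* Write $G=G_\eta$, which is a smooth function, and let
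$$I=\{\tau\in[0,\tau_1]:\ G(\tau)>\ell,\ \text{and } G(\tau')\le G(\tau)\text{ for all }\tau'\ge\tau\}.$$
We have $G_{\eta P_\tau}(t)=G(\tau+t)+\sigma\tau|\eta|/2$. So for $\tau\in I$, the measure $\eta P_\tau$ is admissible and $s(\eta P_\tau)=-G'(\tau)\ge0$.

For each $y\in(\ell,G(0)]$, the last time at which $G\ge y$ belongs to $I$, and $G$ equals $y$ there. Thus $G(I)\supseteq(\ell,G(0)]$, which implies $\int_I|G'|\ge G(0)-\ell$. Take $\nu=\tau_1^{-1}\int_I\eta P_\tau\,d\tau$. ∎

Let $\mathcal U$ be the set of joint actions $a$ with $\max_{i,b}f(b,a_{-i})\ge v+\sigma$. Define
$$\mathcal X=\mathcal U\cup\{a:h_{z,\alpha}(a)\le\sigma\}.$$

**Lemma A.4 (Exploration).** *Algorithm 2 visits $\mathcal X$ with probability at least $p$.*

*Proof.* Let $\mu_t$ be the law of $a^t$ under $\mathbb P^\circ$. By Lemma A.2, it suffices to derive a contradiction from
$$\mu_t(\mathcal X)\le\zeta\varepsilon/32\qquad\text{for all }t\le\Lambda.\tag{1}$$

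*Step 1: a downward drift forces a large gain.* Define
$$\beta=2\Lambda^{-4},\qquad g_i(a)=\max_bf(b,a_{-i})-f(a)\ge0,\qquad\gamma_\kappa(a)=F(B_\kappa(a))-F(a)\ge0 .$$
Take $a\notin\mathcal X$. Then $f=F$ at $a$ and at all of its unilateral deviations. The first bound of Lemma A.1 gives
$$\sigma<h_{z,\alpha}(a)\le LF(a)+\alpha(v-F(a))+\beta\max_i(1+\bar w_i)g_i(a).$$
If $\bar w_i<1$, then $(1+\bar w_i)g_i(a)\le2(v+\sigma-F(a))$, because $a\notin\mathcal U$. Otherwise $\kappa\le\bar w_i<2\kappa$ for some $\kappa\in\mathcal W$, and $(1+\bar w_i)g_i(a)\le3\kappa\gamma_\kappa(a)$. Hence
$$\sigma-LF-\alpha(v-F)\le2\beta(v+\sigma-F)+3\beta\sum_{\kappa\in\mathcal W}\kappa\gamma_\kappa+2Z\,\mathbf 1_{\mathcal X}.\tag{2}$$
Inequality (2) also holds on $\mathcal X$. There its left side is at most $\sigma+Z+\sigma/(4\zeta)\le2Z$, and every term on the right is nonnegative.

Integrate (2) against an admissible $\nu$. Admissibility gives
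$$\alpha\,\nu(v-F)\le\sigma|\nu|/4,\qquad 2\beta\,\nu(v+\sigma-F)\le4\beta\sigma|\nu|\le\sigma|\nu|/4 .$$
Therefore
$$s(\nu)\le3\beta\sum_{\kappa\in\mathcal W}\kappa\,\nu(\gamma_\kappa)+2Z\,\nu(\mathcal X).\tag{3}$$

*Step 2: a large gain forces a larger downward drift.* We construct admissible measures $\nu_t\le\mu_t$ with $s(\nu_t)\ge2^t\zeta\sigma/4$.

For $t=0$, let $\eta$ be the unit mass at $a^*$. Then $G_\eta(0)=v$. Since $F\le v+\sigma$, we have $G_\eta(\tau)\le v-\sigma$ for $\tau\ge4$. Lemma A.3 with $\tau_1=4$ and $\ell=v-\zeta\sigma$ gives $\nu_0$.

Suppose $\nu=\nu_t$ has been constructed and $t<\Lambda$. By (1), $2Z\nu(\mathcal X)\le\zeta\sigma/8\le s(\nu)/2$. Since $|\mathcal W|\le\Lambda$, inequality (3) yields a scale $\kappa$ with
$$\kappa\,\nu(\gamma_\kappa)\ge\frac{s(\nu)}{6\beta\Lambda}=\frac{\Lambda^3}{12}\,s(\nu).$$
Let $\eta$ be the image of $\nu$ under $B_\kappa$. Then $G_\eta(0)=\nu(F)+\nu(\gamma_\kappa)$.

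The joint actions $a$ and $B_\kappa(a)$ differ in at most one coordinate $i$. That coordinate has $w_i^\circ\ge\bar w_i/2\ge\kappa/2$ by Lemma A.1. Resample both joint actions with the same randomness. They agree as soon as coordinate $i$ is redrawn. So for all $\tau\ge\tau_1:=\Lambda/\kappa$,
$$G_\eta(\tau)\le G_\nu(\tau)+e^{-\Lambda/2}\le\nu(F)+e^{-\Lambda/2}=:\ell .$$

Apply Lemma A.3 and divide the resulting measure by $|\mathcal W|$ to obtain $\nu_{t+1}$. The walk chooses $\kappa$ with probability $1/|\mathcal W|$, so $\nu_{t+1}\le\mu_{t+1}$. Moreover,
$$s(\nu_{t+1})\ge\frac{\kappa\,\nu(\gamma_\kappa)-Ze^{-\Lambda/2}}{\Lambda^2}\ge\frac{\Lambda}{24}\,s(\nu)\ge2s(\nu),$$
where we used $Ze^{-\Lambda/2}\le\zeta\sigma/4\le s(\nu)$.

At $t=\Lambda$ we obtain $s(\nu_\Lambda)\ge2^\Lambda\zeta\sigma/4>2Z$, a contradiction. ∎

We now treat all near certificates simultaneously.

**Lemma A.5.** *With probability at least $1-e^{-\Lambda}$, the iteration either raises $f(a^*)$ by at least $\sigma$ or leaves no near point in $Y(E)$.*

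*Proof.* We first construct a family $\mathcal N$ of functions with $\log|\mathcal N|=O(\Lambda^2d)$ and the following property. For every $(z,\alpha)$ with $\|z\|_1\le Z$, there is a random $\tilde h\in\mathcal N$ such that, for each $a$,
$$\Pr\big[|\tilde h(a)-h_{z,\alpha}(a)|\ge\sigma/2\big]\le e^{-\Lambda}.\tag{4}$$
Round $\alpha$ down to a multiple of $\sigma/4$, and round $z$ as follows.

- If $d=nA$, round each $z_{ib}$ down to a multiple of $\sigma/(4nA)$.
- Otherwise, sparsify by sampling as in Lipton and Young (1994). Draw $k=\lceil256\Lambda/\varepsilon^2\rceil$ independent indices, choosing $(i,b)$ with probability $z_{ib}/Z$ and a null index with the remaining probability. Give each draw weight $Z/k$. Since $\sigma/4=Z\varepsilon/8$, Hoeffding's inequality gives (4).

Call $\tilde h\in\mathcal N$ *exposed* if a walk visits $\mathcal U\cup\{\tilde h\le3\sigma/2\}$ with probability at least $p/2$. Except with probability $|\mathcal N|e^{-Mp/2}\le e^{-\Lambda}$, this set is visited by one of the $M$ walks for every exposed $\tilde h$. Fix such an outcome.

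Suppose no walk visited $\mathcal U$ and some near $z$ survives, with coefficient $\alpha$. Draw $\tilde h$ as in (4).

- There are at most $M(\Lambda+1)\le e^\Lambda/4$ visited joint actions. With probability at least $3/4$, all of them have $\tilde h>3\sigma/2$.
- Consider a fresh walk conditioned on visiting $\mathcal X$, and apply (4) at its first visit. By Markov's inequality and Lemma A.4, $\tilde h$ is exposed with probability at least $1-2e^{-\Lambda}$.

Some $\tilde h$ has both properties, which contradicts the chosen outcome. ∎

**Lemma A.6.** *If $z$ belongs to $Y(E)$ at the start of the iteration, then $\Psi(\bar z)-\Psi(z)\ge c\min\{1,D(z)/\Lambda\}$.*

*Proof.* Let $x,y\in[0,Z]$. Bounding the second derivative of $t^q$ between $x$ and $y$, and using $Z^{1/\Lambda}\le e$, we get
$$\Big(\frac{x+y}2\Big)^q-\frac{x^q+y^q}2\ge\frac{q(1-q)}8\,\frac{(x-y)^2}{\max\{x,y\}^{2-q}}\ge\frac c\Lambda\,\frac{(x-y)^2}{\max\{x,y\}}.$$
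Write $T_i(z)=1+\sum_bz_{ib}^q$ and $z'=(z+\bar z)/2$. Hölder's inequality gives $T_i(\bar z)\le1+A^{1/\Lambda}\bar w_i^q\le4(1+\bar w_i)$. Hence
$$T_i(z')\ge\tfrac12\big(T_i(z)+T_i(\bar z)\big)+c\,T_i(\bar z)D_i/\Lambda .$$
Consider $\log T_i(z')-\frac12\log T_i(z)-\frac12\log T_i(\bar z)$. If $T_i(z)>4T_i(\bar z)$, this is at least $\log(5/4)$. Otherwise it is at least $\log(1+cD_i/\Lambda)$. Summing over $i$,
$$\Psi(z')\ge\tfrac12\big(\Psi(z)+\Psi(\bar z)\big)+c\min\{1,D(z)/\Lambda\}.$$
Since $z'\in Y(E)$, we also have $\Psi(z')\le\Psi(\bar z)$. The claim follows. ∎

**Communication Complexity.** For $z\ge0$ with $\|z\|_1\le Z$,
$$0\le\Psi(z)\le\min\big\{n\log(4+4Z),\ (nA)^{1/\Lambda}Z^q\big\}\le\min\{n\Lambda,eZ\}=O(\Lambda K).$$
The last step uses that either $K=n$ or $Z=K/4$.

The maximum of $\Psi$ over $Y(E)$ never increases. At most $1/\sigma=8K$ iterations raise $f(a^*)$ by $\sigma$ or more. By Lemmas A.5 and A.6, every other iteration empties $Y(E)$ or lowers this maximum by $c\Lambda^{-6}$.

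Thus the loop ends within $O(\Lambda^7K)$ iterations, except with probability $O(\Lambda^7Ke^{-\Lambda})\le\delta/2$. We abort if it runs longer. Each iteration uses $\Lambda+1$ rounds, for a total of $O(\Lambda^8K)$.

**Convergence.** When $Y(E)$ is empty, the minimax theorem gives a distribution $\pi$ on $E$ with $\mathbb E_\pi h_{z,\alpha}<2\sigma$ for all $z\ge0$ with $\|z\|_1\le Z$ and all $\alpha\in[0,1/(4\zeta)]$. Placing mass $Z$ on $(i,b)$, with $\alpha=0$, shows that this deviation gains less than $\varepsilon$. Taking $z=0$ and $\alpha=1/(4\zeta)$ shows that $f(a^{\rm init})-\mathbb E_\pi f<8\zeta\sigma\le\zeta$. So the final linear program is feasible.

**Sample Complexity.** We now return to the noisy PG and the parameters $\varepsilon,\zeta$ of the theorem. Let $a^{(i)}$ agree with $a$ on its first $i$ coordinates and with $a^{\rm init}$ on the rest. Then
$$\phi(a)-\phi(a^{\rm init})=\sum_{i=1}^n\big(r_i(a^{(i)})-r_i(a^{(i-1)})\big).$$
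When $a$ is first queried, estimate each of these $2n$ terms from $O(n\Lambda/\varepsilon^2)$ fresh samples, all in the same batch. Clip the sum to $[-1,1]$, call it $\hat\phi(a)$, and store $f(a)=(1+\hat\phi(a))/2$.

We may regard the whole table $f$ as drawn in advance, with independent entries. The analysis above applies to each realization of the table. The algorithm queries $O(\Lambda^8KMnA)$ entries, and each is independent of the past when first queried. By Hoeffding's inequality and a union bound, all queried values $\hat\phi$ have error at most $\varepsilon/4$, except with probability $\delta/2$.

With parameters $\varepsilon/4$ and $\zeta/4$, the true gap is then at most $2(\varepsilon/4)+2(\varepsilon/4)=\varepsilon$. The true loss of potential is at most $2(\zeta/4)+2(\varepsilon/4)\le\zeta$. The number of samples is
$$\widetilde O\big(KMnA\cdot n^2/\varepsilon^2\big)=\widetilde O\big(n^4Ad/(\zeta\varepsilon^3)\big).\qquad∎$$

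### A.2 Proof of Theorem 4.2

Let $k=\min\{n,\lfloor(2\varepsilon)^{-1/2}\rfloor\}$ and $m=\lceil\log_2(8N)\rceil$. Suppose that $Rm\le k-3$.

Draw $x$ uniformly from $[A]^k$. Let $\ell(a)$ be the length of the longest common prefix of $a$ and $x$, and set $\phi=\ell/k$. Switching an agent $i\le k$ to $x_i$ never lowers $\phi$. If $\ell(a)<k$, switching the first incorrect agent raises $\phi$ by at least $1/k$.

Summing these $k$ deviation constraints, every $\varepsilon$-CCE $\pi$ satisfies $\pi(\ell<k)/k\le k\varepsilon$. Hence $\pi(\ell=k)\ge1/2$.

Fix the random bits of the algorithm. Consider a reference run that answers the queries of round $t$ with $\min\{\ell(a),tm\}/k$. Its round-$t$ queries depend only on the first $(t-1)m$ coordinates of $x$. Each therefore has $\ell\ge tm$ with probability at most $2^{-m}$. So the real and reference runs differ with probability at most $N2^{-m}\le1/8$.

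The reference output is independent of the last three coordinates of $x$. Its expected mass on $\{\ell=k\}$ is at most $1/8$, so this mass reaches $1/2$ with probability at most $1/4$. The success probability, averaged over $x$, is at most $3/8$, a contradiction. ∎

### A.3 Proof of Theorem 4.4

Let $k\ge3$ be an integer chosen below. Put
$$w=256k,\qquad T=kw,\qquad m=\lfloor(A-1)/T\rfloor .$$

**The Game.** Each agent has an action $0$ and actions $(\ell,x)\in[T]\times[m]$, where $\ell$ is the *level* and $x$ is the *key*. Any remaining actions are dummies. Action $0$ has level $0$, and level $\ell$ lies in *block* $\lceil\ell/w\rceil$.

Draw independent uniform keys $x_{i,j}\in[m]$ for $i\in[n]$ and $j\in[k]$. The *valid* actions of agent $i$ are $0$ and the pairs $(\ell,x_{i,\lceil\ell/w\rceil})$.

Consider the continuous-time chain in which the agents move independently as follows.

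- Action $0$ moves to the valid action of level $1$ at rate $1/(nT)$.
- A valid action of level $1\le\ell<T$ moves to the valid action of level $\ell+1$ at rate $1$.
- Every nonzero action resets to $0$ at rate $1/T$.

Let $\mathcal L$ be its generator. Let $\mathcal R$ be the set of joint actions $a\ne\mathbf 0$ whose coordinates are all valid and whose blocks differ pairwise by at most one. Let $\mathcal T\subseteq\mathcal R$ consist of those with some level equal to $T$.

Let $U(a)$ be the probability that the chain started at $a$ reaches $\mathcal T$ before leaving $\mathcal R$, with $U=0$ outside $\mathcal R$. On $\mathcal R$, this value depends only on the levels. Write $u$ for its value at levels $(1,0,\dots,0)$. The common reward is
$$\phi(a)=\frac{U(a)+(u/2)\,O(a)}{n+1}\in[0,1],\qquad O(a)=|\{i:a_i=0\}| .$$

**Bounding $u$.** Start from levels $(1,0,\dots,0)$. Each of the last $n-1$ agents leaves $0$ by time $w/4$ with probability $1-e^{-1/(4nk)}\ge1/(8nk)$.

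After an agent leaves $0$, its level is one plus a unit-rate Poisson process, until it resets or reaches $T$. By Kolmogorov's inequality, this process stays within $w/8$ of its mean for time $2T$ with probability at least $1-2T/(w/8)^2=1/2$. Independently, there is no reset during that time with probability $e^{-2}$.

If these events hold for all agents, the levels stay within $w/2+1\le w$ of each other until one reaches $T$. This happens by time $2T$. Hence
$$u\ge(2e^2)^{-n}(8nk)^{-(n-1)}.$$

**Every CE Has Mass on $\mathcal T$.** We have $\mathcal LU=0$ on $\mathcal R\setminus\mathcal T$ and $\mathcal LU\ge0$ outside $\mathcal R$. By symmetry among the agents, $\mathcal LU(\mathbf 0)=u/T$. Also $\mathcal LO(\mathbf 0)=-1/T$, and for $a\ne\mathbf 0$,
$$\mathcal LO(a)\ge\frac1T-\frac{n-1}{nT}=\frac1{nT}.$$
Consequently, outside $\mathcal T$,
$$\mathcal L\phi\ge\frac{u}{2n(n+1)T}=\Omega_n(k^{-(n+1)}).$$
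Choose $k=\lfloor c'_n\varepsilon^{-1/(n+1)}\rfloor$, with $c'_n\le1$ small enough that this lower bound is at least $(4n+1)\varepsilon$. We take $c_n$ small enough that $k\ge3$, $A\ge2T$ and $(4n+1)\varepsilon\le1$.

Each action has total exit rate at most $2$. Thus $\mathcal L\phi\ge-2n$ everywhere. For the same reason, agent $i$'s contribution to $\mathcal L\phi$ is twice its gain under a randomized map $[A]\to[A]$. Every $\varepsilon$-CE $\pi$ therefore satisfies
$$2n\varepsilon\ge\mathbb E_\pi\mathcal L\phi\ge(4n+1)\varepsilon-(2n+1)\pi(\mathcal T).$$
It follows that $\pi(\mathcal T)\ge\varepsilon$.

**Communication Rounds.** Fix the random bits of an algorithm that uses $N$ samples and $R\le k-2$ rounds. In a reference run, answer round $t$ after replacing $U$ by zero on the joint actions whose blocks are all at least $t$.

By the definition of $\mathcal R$, these answers depend only on the keys of blocks $1,\dots,t$. So the round-$t$ queries depend only on the keys of blocks below $t$. A reference answer can be wrong only if the query guesses $n$ independent keys from blocks $t$ or higher. The two runs therefore differ with probability at most $Nm^{-n}$.

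All blocks of a joint action in $\mathcal T$ are at least $k-1>R$. So the reference output has expected mass at most $m^{-n}$ on $\mathcal T$. By Markov's inequality, the success probability is at most $(N+1/\varepsilon)m^{-n}$.

Finally, $m\ge A/(2T)=A/(512k^2)$ and $k^{2n}\le\varepsilon^{-2}$, so $m^n\ge512^{-n}\varepsilon^2A^n$. We also have $N\le c_n\varepsilon^2A^n$ and $\varepsilon^2A^n\ge\varepsilon^{-2}$. The success probability is thus at most $512^n(c_n+\varepsilon)$, which is below $1/2$ for small $c_n$. Hence $R\ge k-1\ge c_n\varepsilon^{-1/(n+1)}$. ∎

## B MCG Algorithms

### B.1 Proof of Theorem 5.1

Every repetition of Algorithm 3 except the last makes a new pair known. There are therefore at most $SH+1$ repetitions.

If the visitation estimates are accurate, each stored policy reaches its pair with probability at least $p_0$. To sample $Q(a)$ at a known pair $(h,s)$, run $\widetilde O(1/p_0)$ episodes in one batch. In each, follow the stored policy before step $h$ and play $a$ at step $h$. Use the first episode that reaches $s$. It yields an unbiased sample of $Q(a)$ in $[0,H]$.

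The estimates of $\mathbb E_{\pi_h(s)}Q$ and of the visitation probabilities each take one batch of polynomial size, by Hoeffding's inequality. By a union bound, all sampling attempts, estimates and calls to Theorem 4.1 succeed with probability at least $1-\delta$, at a polylogarithmic cost. We work on this event.

**Convergence.** Consider the last repetition. At a known pair, the CCE guarantee and the accuracy of $\widehat Q$ imply
$$\max_{i,b}\ \mathbb E_{a\sim\pi_h(s)}Q(b,a_{-i})\le\overline V_h(s)\le\mathbb E_{\pi_h(s)}Q+3H\varepsilon'.$$
At an unknown pair, define $Q$ by the same formula. The left inequality still holds, and the right one holds with $H$ in place of $3H\varepsilon'$.

Backward induction with the left inequality gives $V_{i,h}^{\dagger\times\pi_{-i}}\le\overline V_h$ for all $i$ and $h$. At termination, $\pi$ visits each unknown pair with probability at most $3p_0$. Summing the right inequality along a trajectory of $\pi$ gives
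$$\mathrm{Gap}(\pi)\le3H^2\varepsilon'+H\cdot SH\cdot3p_0=\varepsilon .$$

**Communication Rounds.** Each repetition handles $H$ steps in sequence, with all states of a step sharing their batches. By Theorem 4.1, a step costs $\widetilde O(\min\{n,H/\sqrt\varepsilon\})$ rounds. The total is $\widetilde O(SH^2\min\{n,H/\sqrt\varepsilon\})$.

**Sample Complexity.** There are $O(S^2H^2)$ calls to Theorem 4.1. Each uses $\widetilde O(n^4A/\varepsilon'^5)$ samples, and each sample costs $\widetilde O(1/p_0)$ episodes. Together with the estimation batches, this is $\widetilde O(A\cdot\mathrm{poly}(n,S,H,1/\varepsilon))$ episodes. ∎
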